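\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\diid}{d^{\,\mathrm{iid}}}
\newcommand{\ddep}{d^{\,\mathrm{dep}}}
\newcommand{\dlin}{d^{\,\mathrm{lin}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Concavity criteria for generating Orlicz norms]{On the failure of concavity criteria for generating Orlicz norms by random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Orlicz function $M$ is $N$-generated if $\|x\|_M$ is equivalent to $\E\|(x_iX_i)_{i=1}^n\|_N$, uniformly in $n$, for some iid sequence $(X_i)$. For $N(t)=t^p$ and $M'(0)=0$ this is decided by a concavity condition. We prove that, among all $N$ with $\ell_N$ reflexive, the powers are up to equivalence the only functions for which a concavity condition, or a test at two scales at a time, characterizes generation. For $N(t)\sim t^p\log^{-a}(e/t)$ with $1<p<\infty$, $a>0$ and $a\ne1$, the worst distortion needed to generate an $N$-concave norm on $\R^n$ has order $(\log n)^{\min(a,1)/p}$. The lower bound holds for dependent random variables and, if $p\ge2$, for all linear embeddings into $L_1(\ell_N)$. On the other hand, if $\log N(e^u)$ is concave and $M'(0)=0$, then a test at three scales suffices, and we construct the distribution.
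\end{abstract}

\maketitle

\section{Introduction}

Bretagnolle and Dacunha-Castelle \cite{BDC} used independent random variables to embed the $2$-concave Orlicz spaces into $L_1$. A combinatorial approach, in which Orlicz norms appear as averages over permutations, was developed by Kwapie\'n, Raynaud and Sch\"utt \cite{KS,RS,S}. Gordon, Litvak, Sch\"utt and Werner \cite{GLSW} then showed that one may average an arbitrary Orlicz norm: if $X_1,X_2,\dots$ are independent copies of a non-zero integrable random variable $X$, then for every Orlicz function $N$ there is an Orlicz function $M$ such that
\begin{equation}\label{eq:gen}
C^{-1}\|x\|_M\le \E\|(x_iX_i)_{i=1}^n\|_N\le C\|x\|_M
\end{equation}
for all $n$ and all $x\in\R^n$ (see also \cite{MS,APP}). We call $M$ \emph{$N$-generated} if this holds for some $X$ and some $C$.

Alonso-Guti\'errez, Christensen, Passenbrunner and Prochno \cite{ACPP} studied the inverse problem of finding $X$ from $M$ and $N$. For $N(t)=t^p$ they gave an explicit density under a differential inequality on $M$. For general $N$ they reduced the problem to a multiplicative convolution equation \cite[Proposition 7.1]{ACPP} and observed that its solvability appears difficult to verify. Later work on the existence and uniqueness of $X$ \cite{AS,ASZ,A} concerns sums of independent functions, which corresponds to $N(t)=t^2$. We know of no criterion for general $N$ beyond the convolution equation. The purpose of this paper is to find out how much of the solution for $\ell_p$-norms carries over to other Orlicz norms.

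Throughout, we scale $M$ and $N$ so that $M(1)=N(1)=1$ and redefine them to be equal to $t$ for $t\ge1$; the redefinition does not affect the norms. Given $Q:(0,1]\to(0,\infty)$, we call $M$ \emph{$Q$-concave} if, for some $c>0$,
\begin{equation}\label{eq:conc}
M(st)\ge c\,Q(s)M(t),\qquad 0<s,t\le1.
\end{equation}
For $1<p<\infty$, a function with $M'(0)=0$ is $t^p$-generated exactly when it is $t^p$-concave. This fact, which we recover below, is essentially known and goes back to \cite{BDC} for $p=2$. If $N$ is \emph{supermultiplicative}, meaning that $N$ is $N$-concave, then every $N$-generated function is $N$-concave. The obvious extension of the case of powers would be the converse.

There is also a family of necessary conditions that makes sense for every $N$. Let $\one_n=(1,\dots,1)\in\R^n$. We say that $M$ passes the \emph{$k$-point test} for $N$ if there is a constant $C$ such that, for any $n_1,\dots,n_k$, some random variable $X$ satisfies \eqref{eq:gen} at the $k$ vectors $\one_{n_1},\dots,\one_{n_k}$. Here $X$ may depend on $n_1,\dots,n_k$.

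Our lower bounds do not require independence. Let $\diid_n(M,N)$ be the infimum of those $D$ for which there are iid random variables with
\[
\|x\|_M\le \E\|(x_iX_i)_{i=1}^n\|_N\le D\|x\|_M,\qquad x\in\R^n.
\]
Define $\ddep_n(M,N)$ in the same way, with $(X_1,\dots,X_n)$ an arbitrary random vector. Let $\dlin_n(M,N)$ be the infimum of the distortions of linear embeddings of $\ell_M^n$ into the Bochner space $L_1(\ell_N)$. Then $\dlin_n\le\ddep_n\le\diid_n$, and all three are bounded if $M$ is $N$-generated.

The first theorem says that, in the reflexive range, the form of the solution for $\ell_p$-norms characterizes these norms.

\begin{thm}\label{main}
Let $N$ be an Orlicz function with $\ell_N$ reflexive, and let $M$ range over the Orlicz functions with $M'(0)=0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $N$ is equivalent at zero to $t^p$ for some $1<p<\infty$.
\item[(ii)] There is $Q$ such that $M$ is $N$-generated if and only if it is $Q$-concave.
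\item[(iii)] Every $M$ that passes the two-point test for $N$ is $N$-generated.
\end{enumerate}
If {\rm(i)} fails, there is an $M$ that passes the two-point test and has $\ddep_n(M,N)\to\infty$. If in addition $N$ is supermultiplicative, this $M$ can be chosen to be $N$-concave and to pass the $k$-point test for every $k$.
\end{thm}

For logarithmic perturbations of a power we determine the exact order of the failure. The functions $N$ in the next theorem are supermultiplicative.

\begin{thm}\label{rate}
Let $1<p<\infty$. Let $K:[0,\infty)\to(0,1]$ be continuous and non-increasing, with $K(0)=1$ and $K(2u)\ge\kappa K(u)$ for some $\kappa>0$. Let $N$ be an Orlicz function with $N(t)\sim t^pK(\log(1/t))$ on $(0,1]$, and put
\[
\Delta_n=\Bigg(\frac{\log n}{\int_{1/n}^1N(t)\,t^{-p-1}\dif t}\Bigg)^{1/p},\qquad n\ge2.
\]
\begin{enumerate}
\item[(a)] Every $N$-concave Orlicz function $M$ satisfies $\diid_n(M,N)\le C\Delta_n$, where $C$ depends only on $N$ and the constant in \eqref{eq:conc}.
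\item[(b)] There are an $N$-concave Orlicz function $M$ with $M'(0)=0$ and a constant $c>0$ such that $\ddep_n(M,N)\ge c\Delta_n$ for all $n\ge2$. If $p\ge2$, then also $\dlin_n(M,N)\ge c\Delta_n$.
\end{enumerate}
\end{thm}

For $N(t)\sim t^p\log^{-a}(e/t)$, the order of $\Delta_n^p$ is $(\log n)^a$ if $0<a<1$, it is $\log n/\log\log n$ if $a=1$, and it is $\log n$ if $a>1$. The restriction $p\ge2$ in the last assertion is necessary, since for $p<2$ an $N$-concave function is $t^2$-concave and its Orlicz spaces embed uniformly into $L_1$.

The number two in Theorem \ref{main} cannot be raised to three. Call $N$ \emph{geometrically concave} if $u\mapsto\log N(e^u)$ is concave on $(-\infty,0]$. Let $\mathcal F$ be the set of functions $F(t)=aN(bt)$, with $0<a\le1$ and $b>0$, that satisfy $F\le M$ on $[0,\infty)$. We call $G=\sup_{F\in\mathcal F}F$ the \emph{$N$-envelope} of $M$, with $G=0$ if $\mathcal F$ is empty.

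\begin{thm}\label{three}
Let $M$ and $N$ be Orlicz functions, with $M'(0)=0$ and $N$ geometrically concave. The following are equivalent.
\begin{enumerate}
\item[(i)] $M$ is $N$-generated.
\item[(ii)] $M$ passes the three-point test for $N$.
\item[(iii)] There is $C\ge1$ such that $M(t)\le G(Ct)$ for $0<t\le1$.
\end{enumerate}
\end{thm}

The proof constructs a discrete distribution for $X$. Together, Theorems \ref{main} and \ref{three} settle the whole scale $N(t)\sim t^p\log^a(e/t)$ with $1<p<\infty$ and $a\in\R$. For functions with $M'(0)=0$, the least $k$ for which the $k$-point test implies generation is $2$ if $a=0$ and $3$ if $a>0$, while no such $k$ exists if $a<0$.

All lower bounds come from a comparison result for pairs of vectors, proved in Section \ref{sec:comp}. Theorems \ref{three}, \ref{rate} and \ref{main} follow in Sections \ref{sec:three}, \ref{sec:rate} and \ref{sec:general}. In Section \ref{sec:emb} we determine, for $2$-convex $N$ with the $\Delta_2$-condition, when a concavity condition describes the Orlicz spaces that embed uniformly into $L_1(\ell_N)$.

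\section{Preliminaries and Notation}

An \emph{Orlicz function} is a convex function on $[0,\infty)$ that vanishes at $0$ and is positive elsewhere. It is convenient to work in a slightly larger class. A continuous $F:[0,\infty)\to[0,\infty)$ is \emph{admissible} if $F(t)/t$ is positive and non-decreasing on $(0,\infty)$. It is \emph{standard} if moreover $F(t)=t$ for $t\ge1$. By our convention, $M$ and $N$ are standard. We put
\[
\|x\|_F=\inf\Big\{r>0:\sum_iF(|x_i|/r)\le1\Big\}.
\]
We often use that $F(\lambda t)\ge\lambda F(t)$ for $\lambda\ge1$, and hence $\|x\|_F\le\max\{1,\sum_iF(|x_i|)\}$.

The symbols $\lesssim$ and $\sim$ denote one-sided and two-sided inequalities up to constant factors. The constants may depend on the fixed functions, but not on dimensions, vectors or random variables. Functions $F$ and $F_1$ are \emph{equivalent} (at zero) if $F(t/C)\le F_1(t)\le F(Ct)$ on $(0,1]$. This holds exactly when their norms are equivalent uniformly in $n$ \cite[Proposition 4.a.5]{LT}. Under the \emph{$\Delta_2$-condition}, $F(2t)\lesssim F(t)$ on $(0,1]$, it is the same as $F\sim F_1$ on $(0,1]$. Every $Q$-concave function satisfies this condition.

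An admissible $F$ is equivalent to the Orlicz function $\int_0^tF(s)\dif s/s$, which lies between $F(t/2)$ and $F(t)$. Generation, $Q$-concavity, the tests, the condition $M'(0)=0$ and the orders of the three distortions are invariant under equivalence. It is therefore enough to construct our examples as standard admissible functions.

If $\ell_N$ is reflexive, it contains neither $\ell_1$ nor $c_0$, so the indices of $N$ lie in $(1,\infty)$ by \cite[Theorem 4.a.9]{LT}. Using convexity for the lower estimate, we obtain $\delta>0$, $q<\infty$ and $C_0\ge1$ with
\begin{equation}\label{eq:indices}
s^qN(t)\le N(st)\le C_0s^{1+\delta}N(t),\qquad 0<s,t\le1.
\end{equation}

For a non-zero integrable random variable $X$, define the admissible function
\[
M_X(t)=\E N(t|X|).
\]
The following lemma is a form of the theorem of \cite{GLSW}; compare \cite[Theorem 8]{MS} and \cite[Theorem 6.1]{APP}. We include a short proof.

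\begin{lemma}\label{lem:rep}
Let $N$ be standard and let $X_1,\dots,X_n$ be independent copies of $X$. Then
\[
\tfrac13\|x\|_{M_X}\le\E\|(x_iX_i)_{i=1}^n\|_N\le2\|x\|_{M_X},\qquad x\in\R^n.
\]
\end{lemma}

\begin{proof}
Put $Z_i=|x_iX_i|$. The upper bound follows by homogeneity from $\|Z\|_N\le1+\sum_iN(Z_i)$. For the lower bound, assume $\E\|Z\|_N=1/3$. Let $\tau$ be the least $j$ with $\sum_{i\le j}N(Z_i)>1$, and $\tau=n$ if there is none. The event $\{\tau\ge i\}$ is independent of $Z_i$ and has probability at least $2/3$. Each of $\sum_{i<\tau}N(Z_i)$ and $N(Z_\tau)$ is at most $\|Z\|_N$. Hence
\[
\tfrac23\sum_iM_X(|x_i|)\le\E\sum_{i\le\tau}N(Z_i)\le\tfrac23.\qedhere
\]
\end{proof}

If $N$ is supermultiplicative, then $N(st)\gtrsim N(s)N(t)$ for $s\le1$ and all $t>0$. So every $M_X$ is $N$-concave, as claimed in the introduction.

Let $\tau_n=M^{-1}(1/n)=1/\|\one_n\|_M$. Then $\tau_1=1$ and $\tau_{n+1}\le\tau_n\le2\tau_{n+1}$. This has two consequences. First, by Lemma \ref{lem:rep}, $M$ passes the $k$-point test if and only if there is $C\ge1$ such that for all $t_1,\dots,t_k\in(0,1]$ some $X$ satisfies
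\begin{equation}\label{eq:test}
M_X(t_j/C)\le M(t_j)\le M_X(Ct_j),\qquad j=1,\dots,k.
\end{equation}
Second, since $\|\one_n\|_M^p/n=M(\tau_n)/\tau_n^p$, the function $M$ is $t^p$-concave provided that
\begin{equation}\label{eq:flat}
m^{-1/p}\|\one_m\|_M\lesssim n^{-1/p}\|\one_n\|_M,\qquad m\le n.
\end{equation}

\begin{lemma}\label{lem:env}
An $N$-concave function $M$ satisfies condition {\rm(iii)} of Theorem \ref{three} and passes the $k$-point test for every $k$.
\end{lemma}

\begin{proof}
Let $c\le1$ be the constant in \eqref{eq:conc}. For $\tau\in(0,1]$, the function $cM(\tau)N(t/\tau)$ belongs to $\mathcal F$ and takes the value $M(\tau)$ at $t=\tau/c$. This proves the first assertion. Given $t_1,\dots,t_k$, let the law of $X$ be $\frac ck\sum_jM(t_j)\delta_{1/t_j}$ plus a mass at $0$. Then $M_X\le M$ and $M_X(kt_j/c)\ge M(t_j)$.
\end{proof}

Finally, we need two classical inequalities for independent symmetric $Y_1,\dots,Y_m$. If they take values in a Banach space and $1<q<\infty$, then Hoffmann-J\o rgensen's inequality \cite[Theorem 6.20]{LeT} states that
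\begin{equation}\label{eq:HJ}
\E\Big\|\sum_iY_i\Big\|^q\le C_q\Big(\E\Big\|\sum_iY_i\Big\|\Big)^q+C_q\,\E\max_i\|Y_i\|^q.
\end{equation}
If they are real and $\Phi$ is continuous and non-decreasing, with $\Phi(0)=0$ and $\Phi(2t)\lesssim\Phi(t)$ for all $t>0$, then Burkholder's form of Rosenthal's inequality \cite[Theorem 21.1]{B} gives
\begin{equation}\label{eq:BR}
\E\Phi\Big(\Big|\sum_iY_i\Big|\Big)\le C_\Phi\,\Phi\Big(\Big(\sum_i\E Y_i^2\Big)^{1/2}\Big)+C_\Phi\sum_i\E\Phi(|Y_i|).
\end{equation}

\section{A comparison result}\label{sec:comp}

For an admissible $H$ and finite vectors $x,y$, we write $x\prec_Hy$ if
\[
\sum_iH(b|x_i|)\le\sum_iH(b|y_i|)\qquad\text{for all }b>0.
\]
If this holds with a factor $C\ge1$ on the right, then $x\prec_HCy$. Define standard functions $H_\theta$ by their values on $[0,1]$:
\[
H_\theta(t)=\frac{N(\theta t)}{N(\theta)}\quad(0<\theta\le1),\qquad H_0(t)=t^2.
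\]
In particular $H_1=N$. We call $N$ \emph{$2$-convex} if $N(st)\lesssim s^2N(t)$ for $0<s,t\le1$.

The use of a Rosenthal inequality in the next lemma, and the averaging over coordinates that follows it, are modelled on the study of symmetric basic sequences in \cite{JMST,KS}.

\begin{lemma}\label{lem:vector}
Let $N$ be a $2$-convex Orlicz function with the $\Delta_2$-condition. Let $\xi_1,\dots,\xi_m$ be independent copies of a symmetric random vector $\xi$ that takes finitely many values in $\ell_N$. If $x,y\in\R^m$ and $x\prec_{H_\theta}y$ for all $0\le\theta\le1$, then
\[
\E\Big\|\sum_ix_i\xi_i\Big\|_N\le C_N\,\E\Big\|\sum_iy_i\xi_i\Big\|_N.
\]
\end{lemma}

\begin{proof}
Put $N_0(t)=t^2\sup_{0<s\le\min(t,1)}N(s)/s^2$ and $\Phi(t)=\int_0^tN_0(s)\dif s/s$. Then $t\mapsto\Phi(\sqrt t)$ is convex, $\Phi\sim N$ on $[0,1]$, and $\Phi(t)\sim t^2$ on $[1,\infty)$. For some $q\ge2$ we have $\Phi(\lambda t)\lesssim\lambda^q\Phi(t)$ whenever $\lambda\ge1$. Thus $\rho(v)=\sum_l\Phi(|v(l)|)$ satisfies
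\[
\|v\|_N\lesssim1+\rho(v),\qquad\rho(v)\lesssim1+\|v\|_N^q.
\]

Let $R=\|\xi\|_N$, $R_i=\|\xi_i\|_N$ and $\theta_l=|\xi(l)|/R$, with $\theta_l=0$ if $R=0$. For $z\in\R^m$ define
\begin{align*}
A'(z)&=\sum_{i,l}\E N(|z_i\xi(l)|)\one_{\{|z_i|R\le1\}},& A''(z)&=\sum_i\E|z_i|R\,\one_{\{|z_i|R>1\}},\\
B_l'(z)&=\sum_i\E|z_i\xi(l)|^2\one_{\{|z_i|R\le1\}},& B_l''(z)&=\sum_i\E\,\theta_l^2|z_i|R\,\one_{\{|z_i|R>1\}},
\end{align*}
and put $A=A'+A''$ and $B_l=B_l'+B_l''$. Since $\sum_lN(\theta_l)=1$ when $R>0$,
\[
A(z)=\E\sum_lN(\theta_l)\sum_iH_{\theta_l}(|z_i|R),\qquad B_l(z)=\E\,\theta_l^2\sum_iH_0(|z_i|R).
\]
The hypothesis therefore gives $A(x)\le A(y)$ and $B_l(x)\le B_l(y)$.

Write $S_z=\sum_iz_i\xi_i$ and $S_z'=\sum_iz_i\xi_i\one_{\{|z_i|R_i\le1\}}$. Apart from trivial cases, we may scale $\xi$ so that $\E\|S_y\|_N=1/3$. We claim that
\begin{equation}\label{eq:AB}
A(y)+\sum_l\Phi\big(B_l(y)^{1/2}\big)\lesssim1.
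\end{equation}
By symmetry, $\E\max_i|y_i|R_i\le1/3$ and $\E\|S_y'\|_N\le1/3$. The event that $|y_j|R_j\le1$ for all $j<i$ has probability at least $2/3$. Considering the first index with $|y_i|R_i>1$, we get $\frac23A''(y)\le\frac13$. Hence $B_l''(y)$ is the integral of $\theta_l^2$ with respect to a measure of mass at most $1$ that does not depend on $l$. As $\sum_l\Phi(\theta_l)\lesssim1$, Jensen's inequality yields $\sum_l\Phi(B_l''(y)^{1/2})\lesssim1$.

By \eqref{eq:HJ}, $\E\rho(S_y')\lesssim1$. Denote the summands of $S_y'$ by $\eta_i$. Averaging over signs and using the convexity of $\Phi(\sqrt{\cdot})$, we obtain
\[
\E\Phi(|S_y'(l)|)\ge\E\Phi\Big(\Big(\sum_i\eta_i(l)^2\Big)^{1/2}\Big)\ge\max\Big\{\sum_i\E\Phi(|\eta_i(l)|),\ \Phi\big(B_l'(y)^{1/2}\big)\Big\}.
\]
Summing over $l$ completes the proof of \eqref{eq:AB}.

Now \eqref{eq:AB} also holds for $x$. Applying \eqref{eq:BR} to each coordinate gives $\E\rho(S_x')\lesssim1$, and so $\E\|S_x\|_N\le\E\|S_x'\|_N+A''(x)\lesssim1$.
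\end{proof}

\begin{proposition}\label{prop:comp}
Let $x,y\in\R^m$ be non-zero and let $n\ge m^3$.
\begin{enumerate}
\item[(a)] If $x\prec_Ny$, then $\|x\|_M\le18\,\ddep_n(M,N)\|y\|_M$.
\item[(b)] If $N$ is $2$-convex with the $\Delta_2$-condition and $x\prec_{H_\theta}y$ for all $0\le\theta\le1$, then $\|x\|_M\le3C_N\,\dlin_n(M,N)\|y\|_M$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $(X_1,\dots,X_n)$ have distortion $D$. Let $I_1,\dots,I_m$ be uniformly distributed on $\{1,\dots,n\}$, independent of each other and of the $X_j$. Put
\[
V(z)=\E\|(z_iX_{I_i})_{i=1}^m\|_N.
\]
If the indices are distinct, the conditional expectation given the indices lies between $\|z\|_M$ and $D\|z\|_M$. It is always at most $D\|z\|_1\le Dm\|z\|_M$. The indices fail to be distinct with probability at most $m^2/(2n)\le1/(2m)$. Therefore
\begin{equation}\label{eq:V}
\tfrac12\|z\|_M\le V(z)\le\tfrac32D\|z\|_M.
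\end{equation}
Conditionally on $(X_1,\dots,X_n)$, the $X_{I_i}$ are independent copies of a random variable $Y$. Unless $Y=0$, the relation $x\prec_Ny$ implies $\|x\|_{M_Y}\le\|y\|_{M_Y}$. Lemma \ref{lem:rep} gives $V(x)\le6V(y)$, and (a) follows.

(b) Let $T:\ell_M^n\to L_1(\ell_N)$ satisfy $\|z\|_M\le\|Tz\|\le D\|z\|_M$, and put $f_j=Te_j$. With independent random signs $\varepsilon_i$, the quantity
\[
V(z)=\int_0^1\E\Big\|\sum_{i=1}^mz_i\varepsilon_if_{I_i}(\omega)\Big\|_N\dif\omega
\]
satisfies \eqref{eq:V} for the same reasons. Lemma \ref{lem:vector}, applied for each $\omega$, gives $V(x)\le C_NV(y)$.
\end{proof}

\section{The case of geometrically concave functions}\label{sec:three}

Let $N$ be geometrically concave. The slopes of $\log N(e^u)$ are at least $1$ for $u<0$ and equal to $1$ for $u>0$, so this function is concave on $\R$. Consequently,
\begin{equation}\label{eq:ratio}
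t\mapsto\frac{N(b't)}{N(bt)}\quad\text{is non-increasing whenever }0<b\le b'.
\end{equation}
In particular, the quotient of any two members of $\mathcal F$ is monotone.

To construct $X$, we replace the supremum defining $G$ by a sum over a sparse subfamily. This idea is familiar from the work of Erd\H os and K\H ov\'ari on entire functions \cite{EK} (see also \cite{AD}) and from the discretization of quasi-concave functions \cite{BK}.

\begin{proof}[Proof of Theorem \ref{three}]
The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). Let $C$ be the constant in \eqref{eq:test} and fix $\tau\in(0,1]$. For $w$ in the half-line $W=\{w:N(w)\ge M(\tau)/2\}$, put
\[
F_w(t)=\frac{M(\tau)}{2N(w)}\,N\Big(\frac{wt}{C^2\tau}\Big).
\]
By \eqref{eq:ratio}, $F_w(t)$ is monotone in $w$ for each $t$. So $J_t=\{w\in W:F_w(t)\le M(t)\}$ is a closed interval.

We show that $J_t\cap J_{t'}\ne\emptyset$ for all $t,t'\in(0,1]$. Take $X$ satisfying \eqref{eq:test} at $\tau,t,t'$. The measure $\nu(\mathrm dz)=N(C\tau z)\Pro(|X|\in\mathrm dz)$ on $(0,\infty)$ has finite mass $M_X(C\tau)\ge M(\tau)$. Let $b$ be a median of $\nu$ and let $w=C\tau b$. Then $M(\tau)/2\le\nu((0,b])\le N(w)$, so $w\in W$. The function $z\mapsto N(tz/C)/N(C\tau z)$ is monotone. Hence it is at least its value at $b$ on one of the sets $(0,b]$ and $[b,\infty)$, and
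\[
M(t)\ge M_X(t/C)=\int\frac{N(tz/C)}{N(C\tau z)}\dif\nu(z)\ge\frac{M(\tau)}2\cdot\frac{N(tb/C)}{N(w)}=F_w(t).
\]
The same argument applies to $t'$.

For fixed $t$ and all large $w$ we have $F_w(t)=M(\tau)t/(2C^2\tau)$. Since $M'(0)=0$, the interval $J_t$ is compact for small $t$. By Helly's theorem on the line, some $w$ belongs to all $J_t$ with $0<t\le1$. Write $F_w(t)=aN(bt)$. From $a\le1$ and $aN(b)\le1$ we get $ab\le1$, so $F_w(t)\le t=M(t)$ also for $t\ge1$. Thus $F_w\in\mathcal F$, and $G(2C^2\tau)\ge2F_w(C^2\tau)=M(\tau)$.

(iii)$\Rightarrow$(i). A member $F=aN(b\,\cdot)$ of $\mathcal F$ satisfies $F(t)\le abt$ and $ab\le bM(1/b)$, and the last expression tends to $0$ as $b\to\infty$. So, for $t,\varepsilon>0$, the parameters of the $F\in\mathcal F$ with $F(t)\ge\varepsilon$ form a compact subset of $(0,1]\times(0,\infty)$. In particular, the supremum $G(t)$ is attained.

Put $t_i=C2^{-i}$ for $i\ge0$, and let
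\[
I(F)=\{i\ge0:F(t_i)\ge G(t_i)/2\},\qquad F\in\mathcal F.
\]
This is an interval of integers, because $F/G$ is an infimum of monotone functions. Let $i_0=0$. Given $i_j$, choose $F_j=a_jN(b_j\,\cdot)\in\mathcal F$ with $i_j\in I(F_j)$ and with $\sup I(F_j)$ as large as possible; such a function exists by compactness. Stop if this supremum is infinite, and otherwise put $i_{j+1}=1+\max I(F_j)$. The sets $I(F_j)$ cover all $i\ge0$, and no set $I(F)$ contains both $i_j$ and $i_{j+1}$.

We claim that, if $i_j\in I(F)$ and $r\ge0$, then
\begin{equation}\label{eq:decay}
F(t_i)\le2^{-r}G(t_i)\qquad\text{for }i\ge i_{j+r}\text{ and for }i\le i_{j-r},
\end{equation}
whenever these indices are defined. Choose $F^*\in\mathcal F$ that equals $G$ at $t_{i_{j+1}}$. The quotient $F/F^*$ is larger than $1$ at $t_{i_j}$ and smaller than $1/2$ at $t_{i_{j+1}}$. By monotonicity, $F(t_i)\le F^*(t_i)/2$ for all $i\ge i_{j+1}$. Induction on $r$, applied to $F^*$, gives the first half of \eqref{eq:decay}. The second half is symmetric.

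Summing two geometric series, we find
\begin{equation}\label{eq:sum}
\tfrac12G(t_i)\le\sum_jF_j(t_i)\le4G(t_i),\qquad i\ge0.
\end{equation}
The quotient $F_{j+1}/F_j$ is smaller than $1$ at $t_{i_j}$ and larger than $1$ at $t_{i_{j+1}}$, so \eqref{eq:ratio} implies $b_{j+1}>b_j$. Hence $N(b_jt_0)\ge F_0(t_0)\ge G(t_0)/2$, and \eqref{eq:sum} gives $\sum_ja_j\le8$. We can therefore define $X$ by
\[
\Pro(X=b_j)=a_j/8,
\]
with the remaining mass at $0$. Then $M_X=\frac18\sum_jF_j$, and $X$ is integrable because $M_X(t_0)<\infty$. By \eqref{eq:sum}, (iii) and $G\le M$, we have $M_X(t/2)\le M(t)\le M_X(32Ct)$ for $0<t\le1$. Lemma \ref{lem:rep} finishes the proof.
\end{proof}

\section{The case of logarithmic perturbations of $\ell_p$-norms}\label{sec:rate}

In this section $p$, $K$ and $N$ are as in Theorem \ref{rate}. Put
\[
S(L)=\int_0^LK(u)\dif u,\qquad\Gamma(L)=\frac L{S(L)}.
\]
Then $\Gamma$ is non-decreasing, $1\le\Gamma(L)\le1/K(L)$, $\Gamma(2L)\le2\Gamma(L)$, and $\Delta_n^p\sim\Gamma(\log n)$. The upper bound rests on an energy estimate of the kind used in potential theory.

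\begin{lemma}\label{lem:energy}
Let $L\ge1$ be an integer and let $g>0$ satisfy $g(j)\ge cK(j-i)g(i)$ for integers $0\le i\le j\le L$. Let $\mu_0,\dots,\mu_L\ge0$ and $P(j)=\sum_{i\le j}\mu_iK(j-i)$. If $P(i)\le g(i)$ whenever $\mu_i>0$, then
\[
P(j)\le C_\kappa c^{-1}\Gamma(L)g(j),\qquad0\le j\le L.
\]
\end{lemma}

\begin{proof}
Fix $j$ and a real number $0<\ell\le L$. With indices running over $[j-\ell,j]$, put
\[
W(\ell)=\sum_i\mu_i,\qquad\mathcal E=\sum_{i,i'}\mu_i\mu_{i'}K(|i-i'|).
\]
The hypotheses give $\mathcal E\le2\sum_i\mu_iP(i)\le2W(\ell)g(j)/(cK(\ell))$.

For $0<r\le\ell$, split $[j-\ell,j]$ into at most $2\ell/r$ intervals of length at most $r$. By the Cauchy--Schwarz inequality,
\[
\sum_{|i-i'|\le r}\mu_i\mu_{i'}\ge\frac r{2\ell}W(\ell)^2.
\]
Apply this with $r=r(\eta)=\max\{v\le\ell:K(v)\ge\eta\}$ and integrate over $0<\eta<1$. Since $\int_0^1r(\eta)\dif\eta=S(\ell)$, we get $\mathcal E\ge W(\ell)^2/(2\Gamma(\ell))$. Thus
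\[
K(\ell)W(\ell)\le4c^{-1}\Gamma(\ell)g(j).
\]

For $l\ge1$ let $v_l=\max\{v\le L:K(v)\ge2^{-l}\}$, and let $l_0$ be the first index with $v_{l_0}=L$. Grouping the terms of $P(j)$ according to the first $l$ with $j-i\le v_l$, we obtain
\[
P(j)\le2\sum_{l=1}^{l_0}K(v_l)W(v_l)\le8c^{-1}g(j)\sum_{l=1}^{l_0}\Gamma(v_l).
\]
Choose an integer $s>2$ with $2^{2-s}<\kappa^2$. Note that $K(v_l)=2^{-l}$ for $l<l_0$. If $l+s<l_0$, then $K(4v_{l+2})>K(v_{l+s})$, so $v_{l+s}>4v_{l+2}$ and
\[
\frac1{\Gamma(v_{l+s})}\le\frac{S(v_{l+2})}{4v_{l+2}}+K(v_{l+2})\le\frac1{4\Gamma(v_l)}+\frac{K(v_l)}4\le\frac1{2\Gamma(v_l)}.
\]
So $\Gamma(v_l)$ at least doubles every $s$ steps, and $\sum_{l\le l_0}\Gamma(v_l)\le(2s+1)\Gamma(L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}{\rm(a)}]
We may assume that $N(t)=t^pK(\log(1/t))$ on $(0,1]$, which is admissible. Let $L=\lceil\log n\rceil$ and
\[
g(u)=e^{pu}M(e^{-u}),\qquad m(u)=e^uM(e^{-u}).
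\]
Then $m$ is non-increasing, and $N$-concavity says that $g(u+v)\ge cK(v)g(u)$ for $u,v\ge0$.

Partition $\{0,\dots,L\}$ into the classes $\{j:2^{-l-1}<m(j)\le2^{-l}\}$, and let $J$ consist of the largest element of each non-empty class. Put $\mu_j=0$ for $j\notin J$, and define recursively
\[
\mu_j=\Big(g(j)-\sum_{i<j}\mu_iK(j-i)\Big)_+,\qquad j\in J.
\]
Then $P\ge g$ on $J$, and Lemma \ref{lem:energy} applies. As $\mu_ie^{-pi}\le M(e^{-i})\le e^{-i}$, we can define $X$ by
\[
\Pro(X=e^i)=\tfrac12\mu_ie^{-pi},\qquad0\le i\le L,
\]
with the remaining mass at $0$.

Let $\lambda=\Gamma(L)^{1/p}$ and $0\le j\le L$. We use the monotonicity of $K$ for the atoms $i\le j$ and the bound $N(t)\le t$ for the others. This gives
\[
2M_X(e^{-j}/\lambda)\le\lambda^{-p}e^{-pj}P(j)+e^{-j}\sum_{i\in J,\,i>j}m(i)\lesssim M(e^{-j}),
\]
because the last sum is at most $4m(j)$. In the other direction, let $j'\in J$ belong to the class of $j$. Then
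\[
e^jM_X(e^{-j})\ge e^{j'}M_X(e^{-j'})\ge\tfrac12e^{(1-p)j'}P(j')\ge\tfrac12m(j')\ge\tfrac14m(j).
\]
Since $M(e^{-L})\le1/n$, monotonicity and admissibility yield
\[
M_X\Big(\frac t{e\lambda}\Big)\lesssim M(t)+\frac1n\quad(0\le t\le1),\qquad M(t)\le4M_X(et)+\frac1n\quad(t\ge0).
\]
Hence $\|x\|_M\lesssim\|x\|_{M_X}\lesssim\lambda\|x\|_M$ on $\R^n$. Apply Lemma \ref{lem:rep} and rescale $X$.
\end{proof}

For the lower bound, we let $M$ agree with $t^p$ on long ranges of scales and fall as fast as $N$-concavity allows after each of them.

\begin{proof}[Proof of Theorem \ref{rate}{\rm(b)}]
Put $k(u)=K(u)$ for $u\ge0$ and $k(u)=e^{(p-1)u}$ for $u\le0$. Define
\[
B=\{0\}\cup\bigcup_{j\ge0}[4^j,2\cdot4^j],\qquad g(u)=\sup_{b\in B}k(u-b),\qquad M(e^{-u})=e^{-pu}g(u).
\]
The function $k$ is uniformly continuous and $e^{(1-p)u}k(u)$ is non-increasing. It follows that $M$ is admissible and standard. We have $g\le1$, so $M'(0)=0$, and $g=1$ on $B$. Moreover, $k(u+v)\ge\kappa K(v)k(u)$ for all $u\in\R$ and $v\ge0$. This inequality passes to $g$, so $M$ is $N$-concave.

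Let $L=4^j$ be large. For each integer $u\in(L,2L]$, let $x$ have $\lceil e^{pu}/L\rceil$ coordinates equal to $e^{-u}$. Let $y$ have $\lceil e^{3pL}/(\Gamma(L)K(L))\rceil$ coordinates equal to $e^{-3L}$. Then $\|x\|_M\ge1$.

The doubling condition implies that $K$ decays at most polynomially. So
\[
g(u)\le\max\{K(L/2),e^{-(p-1)L}\}\lesssim K(L),\qquad 5L/2\le u\le3L.
\]
The number $\lambda=\Gamma(L)^{1/p}$ lies in $[1,e^{L/2}]$ for large $L$. Therefore $\sum_iM(\lambda y_i)\lesssim1$, that is,
\begin{equation}\label{eq:ysmall}
\|y\|_M\lesssim\Gamma(L)^{-1/p}.
\end{equation}

We show that $x\prec_{H_\theta}Cy$ for $0<\theta\le1$, and also for $\theta=0$ if $p\ge2$, with $C$ independent of $L$ and $\theta$. In terms of $h(u)=e^{pu}H_\theta(e^{-u})$, it suffices to prove
\begin{equation}\label{eq:h}
\sum_{u=L+1}^{2L}h(u-s)\lesssim\frac{S(L)}{K(L)}\,h(3L-s),\qquad s\in\R.
\end{equation}
If $\theta=0$ and $p\ge2$, then $h$ is non-decreasing, and \eqref{eq:h} follows from $L\le S(L)/K(L)$.

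Now let $\theta=e^{-w}$ with $w\ge0$. Up to factors independent of $w$, we may assume that $h(u)=K(w+u)/K(w)$ for $u\ge0$ and $h(u)=e^{(p-1)u}$ for $u\le0$. Then
\begin{equation}\label{eq:hv}
h(v)\le\frac{K(\min(v,L))}{\kappa^2K(L)}\,h(v'),\qquad0\le v\le v'\le v+2L.
\end{equation}
Indeed, if $w+v\ge L$, then $w+v'\le3(w+v)$. Otherwise $v<L$, $K(w+v)\le K(v)$ and $K(w+v')\ge K(3L)\ge\kappa^2K(L)$.

Apply \eqref{eq:hv} with $v=u-s$ and $v'=3L-s$. Since $\sum_{i=0}^{L-1}K(i)\le1+S(L)\lesssim S(L)$, the terms with $u\ge s$ satisfy the bound \eqref{eq:h}. Terms with $u<s$ occur only if $s>L$, and their sum is $\lesssim e^{(p-1)\min(0,2L-s)}$. For $s\ge3L$ this exponential is at most $h(3L-s)$. For $L<s<3L$ it is at most $1=h(0)\lesssim h(3L-s)/K(L)$, by \eqref{eq:hv}. This proves \eqref{eq:h}.

For large $L$, both vectors have at most $e^{4pL}$ coordinates. Given a large $n$, take the largest $L=4^j$ with $e^{12pL}\le n$, so that $\Gamma(L)\sim\Gamma(\log n)$. Proposition \ref{prop:comp} and \eqref{eq:ysmall} give both lower bounds; note that $N$ satisfies the $\Delta_2$-condition and is $2$-convex if $p\ge2$. The finitely many remaining $n$ are covered by decreasing $c$.
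\end{proof}

\section{The general result}\label{sec:general}

For a standard function $F$ put $\widehat F(u)=e^uF(e^{-u})$. This identifies the standard functions with the positive, continuous, non-increasing functions on $\R$ that equal $1$ on $(-\infty,0]$. The condition $M'(0)=0$ becomes $\widehat M(u)\to0$ as $u\to\infty$. For standard $Q$, condition \eqref{eq:conc} becomes $\widehat M(u+v)\ge c\,\widehat Q(v)\widehat M(u)$ for $u,v\ge0$.

The idea behind our examples is the following. The function $e^uM_X(e^{-u})$ is a mixture of translates of $\widehat N$. By \eqref{eq:indices}, each translate is constant up to some point and decays exponentially afterwards. A long constant stretch of $\widehat M$ therefore forces the mixture to put mass near its right end or beyond, and we arrange that this mass contributes too much further on. We first record two tools.

\begin{lemma}\label{lem:vectors}
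Let $M$ be standard with the $\Delta_2$-condition. Let $(u_i,\alpha_i)$ and $(v_j,\beta_j)$ be finite families with $u_i,v_j\ge0$, $\alpha_i\ge M(e^{-u_i})$ and $\beta_j\ge M(e^{-v_j})$. There are vectors $x,y$ such that $x\prec_Hy$ for every standard $H$ with
\begin{equation}\label{eq:weights}
\sum_i\alpha_i\frac{\widehat H(u_i-s)}{\widehat M(u_i)}\le\sum_j\beta_j\frac{\widehat H(v_j-s)}{\widehat M(v_j)},\qquad s\in\R.
\end{equation}
Along any sequence of families with $\sum_i\alpha_i\to\infty$ and $\sum_j\beta_j$ bounded, we have $\|x\|_M/\|y\|_M\to\infty$.
\end{lemma}

\begin{proof}
Let $x$ have $\lfloor\alpha_i/M(e^{-u_i})\rfloor$ coordinates equal to $e^{-u_i}$ for each $i$, and let $y$ have $\lceil\beta_j/M(e^{-v_j})\rceil$ coordinates equal to $e^{-v_j}$ for each $j$. The first assertion follows from $H(e^{s-u})/M(e^{-u})=e^s\widehat H(u-s)/\widehat M(u)$. The second follows from the $\Delta_2$-condition, since $\sum_lM(x_l)\ge\frac12\sum_i\alpha_i$ and $\sum_lM(y_l)\le2\sum_j\beta_j$.
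\end{proof}

A \emph{block of length $\ell$} is a continuous non-decreasing function on $\R$ that vanishes on $(-\infty,0]$ and is constant on $[\ell,\infty)$.

\begin{lemma}\label{lem:glue}
Let $\varphi:[0,\infty)\to[0,\infty)$ be non-decreasing and unbounded, and let $f_d$, $d\ge1$, be blocks of lengths $\ell_d$. There are numbers $U_d\uparrow\infty$, exceeding any prescribed lower bounds, such that $f(u)=\sum_df_d(u-U_d)$ has the following properties.
\begin{enumerate}
\item[(a)] The difference $f(u)-f_d(u-U_d)$ is constant on $[U_d/2,U_d+\ell_d]$.
\item[(b)] For $0\le u<u'$, either $f(u')-f(u)\le\varphi(u'-u)$, or there is $d$ with $u\ge U_d/2$ and $f(u')-f(u)=f_d(u'-U_d)-f_d(u-U_d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $U_d>0$ so that $U_{d+1}/2\ge U_d+\ell_d$ and $\varphi(U_d/2)\ge\sum_{i\le d}f_i(\ell_i)$. Then (a) is clear. For (b), let $d$ be the last index with $U_d<u'$; if there is none, then $f(u')=0$. The first alternative holds if $u<U_d/2$, and the second holds otherwise.
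\end{proof}

We begin with the supermultiplicative case. We treat a whole class of functions $H$ at once, as this is needed in Section \ref{sec:emb}.

\begin{proposition}\label{prop:super}
Let $Q$ be standard, with $Q'(0)=0$ and $Q(st)\ge Q(s)Q(t)$ for $0<s,t\le1$. Assume that $Q$ is not equivalent to a power. Fix $\delta>0$ and $C_0\ge1$, and let $\mathcal H$ be the class of standard functions $H$ with
\[
C_0^{-1}Q(s)H(t)\le H(st)\le C_0s^{1+\delta}H(t),\qquad0<s,t\le1.
\]
Then there are a $Q$-concave standard function $M$ with $M'(0)=0$ and vectors $x^d,y^d$ such that $x^d\prec_Hy^d$ for all $H\in\mathcal H$ and $\|x^d\|_M/\|y^d\|_M\to\infty$.
\end{proposition}

\begin{proof}
The function $\varphi=-\log\widehat Q$ is subadditive on $[0,\infty)$. Hence $\gamma=\inf_{u>0}\varphi(u)/u$ is also the limit of $\varphi(u)/u$ at infinity. The function $\psi(u)=\varphi(u)-\gamma u$ is non-negative and subadditive on $[0,\infty)$, and $\psi(u)/u\to0$. It is unbounded, because $Q$ is not equivalent to $t^{1+\gamma}$.

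\emph{Step 1.} For all $A,V>0$ there are arbitrarily large $w$ with
\begin{equation}\label{eq:w}
\psi(w)\ge A\qquad\text{and}\qquad\psi(w)-\psi(w-v)\le1\quad(0\le v\le V).
\end{equation}
Choose $T>0$ with $\psi(v)<v/V$ for $v\ge T$. There are arbitrarily large $u\ge T+V$ with $\psi(u)\ge A+\max_{[0,T]}\psi$. Let $w$ minimize $\psi(w)-w/V$ on $[0,u]$. If $w'\le u-T$, then
\[
\psi(w')\ge\psi(u)-\psi(u-w')>\psi(u)-(u-w')/V.
\]
So $w>u-T$. The first inequality in \eqref{eq:w} now follows from subadditivity, and the second from minimality.

\emph{Step 2.} Fix $d\ge1$ and choose $R=R_d\ge1$ with $C_0e^{-\delta R}\le1/d$. Put $w_0=0$. Choose $w_1,\dots,w_d$ successively so that
\[
w_i\ge w_{i-1}+R,\qquad\widehat Q(w_i)\le\tfrac12\widehat Q(w_{i-1}),
\]
and $w_i$ satisfies \eqref{eq:w} with $A=\gamma R+1$ and $V=w_{i-1}+R$. For $1\le j<i\le d$ this gives
\begin{equation}\label{eq:corner}
\varphi(w_i)-\varphi(w_i-w_j-R)\le\gamma(w_j+R)+1\le\varphi(w_j).
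\end{equation}
Define
\[
m(u)=\max_{1\le i\le d}\frac{\widehat Q(u+w_i)}{\widehat Q(w_i)}\quad(u\le0),\qquad m(u)=1\quad(u\ge0).
\]
This function is continuous and non-increasing, and it is constant on $(-\infty,-w_d]$. It satisfies $m(u+v)\ge\widehat Q(v)m(u)$ for all $u\in\R$ and $v\ge0$, since $\widehat Q$ does. Moreover,
\begin{equation}\label{eq:plateau}
m(-w_j-R)=m(-w_j)=1/\widehat Q(w_j),\qquad1\le j\le d.
\end{equation}
Indeed, at both points the $j$th term of the maximum equals $1/\widehat Q(w_j)$. The terms with $i<j$ are smaller, and those with $i>j$ are no larger by \eqref{eq:corner}.

Thus $f_d(u)=-\log\big(\widehat Q(w_d)m(u-w_d)\big)$ is a block of length $w_d$ and of height at least $\log2$. Having done this for each $d$, apply Lemma \ref{lem:glue} with $U_d/2\ge\max(R_d,\log d)$ and put $\widehat M=e^{-f}$. Then $M'(0)=0$. In both alternatives of Lemma \ref{lem:glue}(b) we have $f(u')-f(u)\le\varphi(u'-u)$, so $M$ is $Q$-concave.

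\emph{Step 3.} Fix $d$ again. For $H\in\mathcal H$ and $z\in\R$ we claim that
\begin{equation}\label{eq:key}
\sum_{j=1}^d\widehat Q(w_j)\widehat H(z-w_j)\le3C_0\widehat H(z)+\frac1d\sum_{j=1}^d\widehat Q(w_j)\widehat H(z-w_j-R).
\end{equation}
If $w_j\le z-R$, then $\widehat H(z-w_j)\le C_0e^{-\delta R}\widehat H(z-w_j-R)$, so these terms are covered by the sum on the right. At most one $w_j$ lies in $(z-R,z]$, and its term is at most $C_0\widehat H(z)$. The terms with $w_j>z$ add up to $\sum_{w_j>z}\widehat Q(w_j)\le2\widehat Q(z)\le2C_0\widehat H(z)$. This proves \eqref{eq:key}.

Put $u_*=U_d+w_d$. By \eqref{eq:plateau} and Lemma \ref{lem:glue}(a),
\[
\widehat M(u_*-w_j-R)=\widehat M(u_*-w_j)=\widehat M(u_*)/\widehat Q(w_j).
\]
Set $z=u_*-s$ in \eqref{eq:key} and divide by $\widehat M(u_*)$. The result is an inequality of the form \eqref{eq:weights}. Its left side has weight $1$ at each of the $d$ points $u_*-w_j$. Its right side has weight $3C_0$ at $u_*$ and weight $1/d$ at each point $u_*-w_j-R$. At all these points $u$ we have $M(e^{-u})\le e^{-U_d/2}\le1/d$. The total weights are $d$ and $3C_0+1$, so Lemma \ref{lem:vectors} completes the proof.
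\end{proof}

\begin{proposition}\label{prop:nonsuper}
Let $\ell_N$ be reflexive, and assume that $N$ is not supermultiplicative. Then there is a standard function $M$ with $M'(0)=0$ that passes the two-point test for $N$ and has $\ddep_n(M,N)\to\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:indices}, $\varphi=-\log\widehat N$ is Lipschitz and unbounded. By assumption, $\varphi(w+v)-\varphi(w)-\varphi(v)$ is not bounded above for $w,v\ge0$. Choose $R_d\ge1$ with $C_0e^{-\delta R_d}\le1/d$, and then $w_d,\ell_d\ge0$ with
\[
\varphi(w_d+\ell_d)-\varphi(w_d)\ge\varphi(\ell_d+R_d)+\log d.
\]
Let $f_d$ be the block of length $\ell_d$ with $f_d(v)=\varphi(w_d+v)-\varphi(w_d)$ on $[0,\ell_d]$. Apply Lemma \ref{lem:glue} with
\[
U_d/2\ge\max\{R_d,\ w_d+\ell_d+\varphi(w_d+\ell_d)\},
\]
and put $\widehat M=e^{-f}$. The function $f$ is Lipschitz and unbounded, so $M$ satisfies the $\Delta_2$-condition and $M'(0)=0$.

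To verify the two-point test, let $0\le u<u'$ and $v=u'-u$. There is $w\ge0$ with
\[
w+\varphi(w)\le u\qquad\text{and}\qquad\varphi(w+v)-\varphi(w)\ge f(u')-f(u).
\]
In the first alternative of Lemma \ref{lem:glue}(b) take $w=0$, and in the second take $w=w_d+\min\{(u-U_d)_+,\ell_d\}$. The difference $\varphi(w+v)-\varphi(w)$ is continuous in $w$ and vanishes at $w=-v$. By decreasing $w$, possibly below zero, we may therefore make the second inequality an equality while keeping the first. Then $a=M(e^{-u})/N(e^{-w})\le1$. If $X$ equals $e^{u-w}$ with probability $a$ and $0$ otherwise, then $M_X$ agrees with $M$ at $e^{-u}$ and at $e^{-u'}$. This is \eqref{eq:test}.

For the lower bound, note that
\[
\widehat N(z)\le\frac1d\widehat N(z-R_d)+\frac{\widehat N(z+\ell_d)}{\widehat N(R_d+\ell_d)},\qquad z\in\R.
\]
For $z\ge R_d$ the first term suffices by \eqref{eq:indices}, and for $z<R_d$ the second term is at least $1$. By construction,
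\[
\widehat M(U_d-R_d)=\widehat M(U_d),\qquad\widehat M(U_d+\ell_d)\le\frac1d\widehat M(U_d)\widehat N(R_d+\ell_d).
\]
Put $z=U_d-s$ and multiply by $d/\widehat M(U_d)$. We obtain \eqref{eq:weights} for $H=N$, with weight $d$ at $U_d$ on the left and weight $1$ at each of $U_d-R_d$ and $U_d+\ell_d$ on the right. Now apply Lemma \ref{lem:vectors} and Proposition \ref{prop:comp}(a).
\end{proof}

For reflexive $\ell_N$, let $N_*$ be the standard function given by
\[
N_*(s)=\inf_{0<t\le1}\frac{N(st)}{N(t)},\qquad0\le s\le1.
\]
It is positive for $s>0$ and continuous, because $\log N(e^u)$ is Lipschitz. Also $N_*\le N$ and $N_*(st)\ge N_*(s)N_*(t)$ for $s,t\le1$. The function $N$ is $Q$-concave exactly when $N_*\gtrsim Q$ on $(0,1]$. For $Q=N_*$ and the constants from \eqref{eq:indices}, the class $\mathcal H$ of Proposition \ref{prop:super} contains every $H_\theta$ with $0<\theta\le1$, and in particular $N$.

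\begin{proof}[Proof of Theorem \ref{main}]
Suppose that (i) holds, so that we may assume $N(t)=\min(t^p,t)$. Then $M_X(t)/t^p$ is non-increasing for every $X$. Hence the two-point test implies \eqref{eq:flat} and thus $t^p$-concavity. By Lemma \ref{lem:env} and Theorem \ref{three}, $t^p$-concavity implies generation, which in turn implies the two-point test. This proves (ii) and (iii).

Suppose that (i) fails. If $N$ is not supermultiplicative, Proposition \ref{prop:nonsuper} provides the required $M$. If it is supermultiplicative, then $N_*\sim N$. Propositions \ref{prop:super} and \ref{prop:comp}(a), with $Q=N_*$, give an $N$-concave $M$ with $\ddep_n(M,N)\to\infty$. By Lemma \ref{lem:env}, it passes every $k$-point test. So (iii) fails, and the last two assertions of the theorem are proved.

Finally, suppose that (ii) holds with some $Q$. Since $N$ is generated by $X=1$, it is $Q$-concave, so $N_*\gtrsim Q$. Thus every $N_*$-concave function with derivative zero at the origin is $N$-generated. In particular, $N_*$ is equivalent to some $M_X$. As $M_X(t)\ge\Pro(|X|\ge b)N(bt)$ for every $b>0$, we get $N_*\gtrsim N$, so $N$ is supermultiplicative. If (i) failed, the example of the previous paragraph would be $N_*$-concave and not $N$-generated, a contradiction.
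\end{proof}

\begin{rmk}
Both examples use the upper estimate in \eqref{eq:indices}. We do not know whether Theorem \ref{main} holds when reflexivity is weakened to the $\Delta_2$-condition together with $N'(0)=0$.
\end{rmk}

\section{Orlicz spaces that embed uniformly into $L_1(\ell_N)$}\label{sec:emb}

Since $L_1(\ell_2)$ embeds into $L_1$, the theorems of \cite{BDC,S} describe, by a concavity condition, the Orlicz spaces that embed uniformly into $L_1(\ell_2)$. For $2$-convex $N$ with the $\Delta_2$-condition, we can now say exactly when such a description exists for $L_1(\ell_N)$. It exists only when the answer is the same as for some $L_1(\ell_p)$. Recall that the upper index of $N$ is $\beta_N=\inf\{q:N\text{ is }t^q\text{-concave}\}$.

\begin{thm}
Let $N$ be a $2$-convex Orlicz function with the $\Delta_2$-condition, and let $p=\beta_N$. The following are equivalent.
\begin{enumerate}
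\item[(i)] There is $Q$ such that an Orlicz function $M$ with $M'(0)=0$ satisfies $\sup_n\dlin_n(M,N)<\infty$ if and only if it is $Q$-concave.
\item[(ii)] $N$ is $t^p$-concave.
\end{enumerate}
In this case one may take $Q(t)=t^p$.
\end{thm}

\begin{proof}
The hypotheses give \eqref{eq:indices} with $\delta=1$, and $2\le p<\infty$.

Assume (i). Taking $M=N$ shows that $N_*\gtrsim Q$. Since $N_*(s)\lesssim s^2$, we can enlarge $C_0$ so that the class $\mathcal H$ associated with $N_*$ also contains $H_0$. If $N_*$ were not equivalent to a power, Propositions \ref{prop:super} and \ref{prop:comp}(b) would give an $N_*$-concave, hence $Q$-concave, function $M$ with $M'(0)=0$ and $\dlin_n(M,N)\to\infty$. So $N_*$ is equivalent to a power. Its exponent is $\beta_N$ by definition, and (ii) follows.

Assume (ii). If $M$ is $t^p$-concave, then it is $t^p$-generated, so the spaces $\ell_M^n$ embed uniformly into $L_1(\ell_p)$. By \cite[Theorem 4.a.9]{LT}, $\ell_N$ contains an isomorphic copy of $\ell_{\beta_N}$, so they also embed uniformly into $L_1(\ell_N)$. Conversely, (ii) implies $H_\theta(st)\gtrsim s^pH_\theta(t)$ for $s\le1$ and $t>0$, uniformly in $0\le\theta\le1$. Therefore
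\[
\one_m\prec_{H_\theta}C(m/n)^{1/p}\one_n,\qquad m\le n.
\]
If the spaces $\ell_M^n$ embed uniformly into $L_1(\ell_N)$, then Proposition \ref{prop:comp}(b) yields \eqref{eq:flat}, and $M$ is $t^p$-concave.
\end{proof}

\end{document}
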